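# The limiting error rate of the multistage rank nearest neighbor rule for multivariate observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $m$-stage multivariate rank nearest neighbor ($m$-MRNN) rule of Bagui and Pal, in which $p$ features vote among $s$ classes. Their limit theorem treats one feature. For features with continuous distribution functions, we find the limiting classification probabilities, for all $p$, $s$ and $m$, at almost every point satisfying a regularity condition on the two-dimensional marginals. The condition holds for all joint densities and for many singular laws. It is also necessary if the limit is to exist for all labelings, all $m$ and all subsets of the features. For $p=1$ our result corrects the published formula when $s\ge3$ and $m\ge2$. For two classes with a joint density, we bound the limiting error rate by a multiple of the average Bayes error rate of the single features. We determine the limit of the best multiple as $p\to\infty$. It equals $(12+4\sqrt2)/7$ for $m=1$ and decreases with $m$.

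*Keywords:* Bayes error rate; Classification; Copula; Rank nearest neighbor; Voting

## 1. Introduction

Let $\omega_1,\dots,\omega_s$ be populations with positive prior probabilities $\xi_1,\dots,\xi_s$. Let $X\in\mathbb R^p$ be drawn from their mixture, let $Y$ be its label, and put $\eta_l(x)=\mathrm P(Y=l\mid X=x)$. No rule has a total probability of misclassification (TPMC) below the Bayes error rate $R^*=1-\mathrm E\max_l\eta_l(X)$. We are given $n$ independent training observations, drawn either from the mixture or in fixed numbers $n_l$ from the classes, with $n_l/n\to\xi_l$. Throughout, each feature $X_k$ has a continuous distribution function.

Nearest neighbor rules go back to Fix and Hodges (1951). Cover and Hart (1967) showed that the 1-NN rule has limiting TPMC at most $2R^*$, and Devroye (1981) proved this for all distributions. Anderson (1966) used ranks in place of distances for univariate data. His rule was analyzed by Das Gupta and Lin (1980) for two populations and by Bagui (1993) for $s$ populations. Bagui and Pal (1995) studied its $m$-stage version for $s$ populations and proposed the following multivariate form.

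***m*-MRNN Algorithm** (Bagui and Pal, 1995)

1. Given $z\in\mathbb R^p$, sort the training data on each feature $k$.
2. For $j=1,\dots,m$, compare the labels of the $j$th left and $j$th right neighbors of $z_k$. At the first agreement, feature $k$ gives one vote to the common label.
3. If there is no agreement, feature $k$ gives half a vote to each label seen at stage $m$.
4. Assign $z$ to the class with most votes, breaking ties uniformly at random.

If fewer than $m$ observations lie on one side of some $z_k$, any convention based on ranks and labels may be used.

The main theorem of Bagui and Pal (1995, Theorem 2.3) concerns the limiting probability of assigning $z$ to $\omega_l$ when $p=1$ and the class densities are continuous at $z$. They left the theory for $p\ge2$ open. Related multivariate rules were evaluated empirically by Akkuş and Güvenir (1996) and Bagui et al. (2003), but we know of no limit theorem for the $m$-MRNN rule. The difficulty is that one observation can be a neighbor in several features, so the votes may remain dependent in the limit.

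In Section 2 we extend the limit theorem to every $p$, allowing for this dependence. Section 3 derives a bound of Cover–Hart type for two classes with a joint density, which is sharp as $p\to\infty$. Section 4 shows that the limit can fail to exist without our regularity condition. Section 5 concludes.

## 2. Limiting TPMC of the *m*-stage multivariate rule

Applying to each feature its own distribution function almost surely preserves the ranks. We therefore assume that the law $\mu$ of $X$ is a copula, that is, all its marginals are uniform on $[0,1]$. Let $\Pi_l^{(m)}(z;n)$ be the probability that the rule assigns $z$ to $\omega_l$. The TPMC is

$$R_n^{(m)}=1-\int\sum_l\eta_l(z)\,\Pi_l^{(m)}(z;n)\,d\mu(z).\tag{1}$$

For nonempty $A\subseteq\{1,\dots,p\}$, let $\mu_A$ be the law of $X_A=(X_k)_{k\in A}$, and let $\eta_l^A(x)=\mathrm P(Y=l\mid X_A=x)$. Euclidean balls satisfy $\mu_A(B(x,r))\le2r$. Put

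$$E_A=\Big\{x:\limsup_{r\downarrow0}\mu_A(B(x,r))/r>0\Big\}.$$

For $j<k$, choose a countable union $T_{jk}$ of Lipschitz graphs $x_k=f(x_j)$ with the largest possible $\mu_{jk}$-measure. Call $z$ *irregular* if $(z_j,z_k)\in E_{jk}\setminus T_{jk}$ for some $j<k$, and *regular* otherwise. In geometric terms, $E_{jk}\setminus T_{jk}$ carries the purely unrectifiable one-dimensional part of $\mu_{jk}$.

By the differentiation theorem for Radon measures (Mattila, 1995, Chapter 2), almost every $z$ lies in $(0,1)^p$ and satisfies

$$\int_{B(z_A,r)}|\eta_l^A-\eta_l^A(z_A)|\,d\mu_A=o(r)\quad\text{for all }A,\,l.\tag{2}$$

For fixed $z$, let $\nu_A^n$ be $n$ times the law of $n(X_A-z_A)$. The first lemma identifies its limit.

**Lemma 2.1.** *For almost every regular $z$, each $\nu_A^n$ converges vaguely to a measure $\nu_A$. If $z_A\notin E_A$, then $\nu_A=0$. Otherwise $z_A$ lies on a Lipschitz curve $f:\mathbb R\to\mathbb R^A$ with $f_j(u)=u$, where $j=\min A$, and*

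$$\int\varphi\,d\nu_A=a(z_j)\int\varphi\big(uf'(z_j)\big)\,du.\tag{3}$$

*Here $a$ is the density of the measure $\mathrm P(X_j\in\cdot\,,\ X_A\in f(\mathbb R))$.*

**Proof.** The case $z_A\notin E_A$ is immediate. If $z_A\in E_A$, then $(z_j,z_k)\in E_{jk}$ for each $k\in A\setminus\{j\}$, so regularity gives $(z_j,z_k)\in T_{jk}$. Thus $z_A$ lies on one of a fixed countable family of curves of the stated form.

For $\mu_A$-almost every $z_A$ on such a curve, $f$ is differentiable at $z_j$, and $z_j$ is a Lebesgue point of $a$. The differentiation theorem also gives $\mu_A(B(z_A,r)\setminus f(\mathbb R))=o(r)$. For $\varphi$ continuous with compact support, therefore,

$$\int\varphi\,d\nu_A^n=\int\varphi\big(n[f(z_j+u/n)-f(z_j)]\big)\,a(z_j+u/n)\,du+o(1).$$

The integrand vanishes outside a fixed bounded interval, and (3) follows. □

Let $\pi_A$ denote projection onto $\mathbb R^A$. Given the limits $\nu_A$, define

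$$\Lambda_{l,A}=\sum_{A'\supseteq A}(-1)^{|A'|-|A|}\,\eta_l^{A'}(z_{A'})\,\pi_A\nu_{A'}.\tag{4}$$

Take independent Poisson processes on the spaces $\mathbb R^A$ with intensities $\Lambda_{l,A}$. Regard a point of process $(l,A)$ as an observation from $\omega_l$ that is visible only to the features in $A$. Let $\Pi_l^{(m)}(z)$ be the probability that the $m$-MRNN algorithm, run on these observations, assigns the origin to $\omega_l$.

**Lemma 2.2.** *Let $z\in(0,1)^p$ satisfy (2). Suppose that $\nu_A^n\to\nu_A$ vaguely for all $A$ along some sequence of sample sizes. Then the measures (4) are nonnegative, and $\Pi_l^{(m)}(z;n)\to\Pi_l^{(m)}(z)$ along that sequence.*

**Proof.** On the locally compact space $W=(\mathbb R\cup\{\infty\})^p\setminus\{(\infty,\dots,\infty)\}$, set

$$\Lambda_l^n=n\,\mathrm P\big(n(X-z)\in\cdot\,,\ Y=l\big).$$

Every compact set lies in some $W_T=\{\min_k|w_k|\le T\}$, and $\Lambda_l^n(W_T)\le2pT$. Hence these measures are vaguely relatively compact. Let $\Lambda_l$ be a limit point.

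If $\varphi\in C_c(\mathbb R^A)$, then $\varphi(w_A)$, extended by zero, belongs to $C_c(W)$. By (2), its $\Lambda_l$-integral is $\eta_l^A(z_A)\int\varphi\,d\nu_A$. Thus the part of $\Lambda_l$ on which all coordinates in $A$ are finite projects to $\eta_l^A(z_A)\nu_A$. By inclusion–exclusion, the part on which exactly these coordinates are finite is (4). This proves nonnegativity and shows that $\Lambda_l^n\to\Lambda_l$.

By the Poisson limit theorem (Resnick, 1987, Proposition 3.21), the rescaled and labeled training points converge in distribution to the Poisson model. For fixed class sizes, apply that theorem to each class and use $n_l/(n\xi_l)\to1$.

In the model, the $k$th coordinates of the points visible to feature $k$ form a Poisson process of rate one, with independent labels of law $\eta^{\{k\}}(z_k)$. Almost surely they are distinct, nonzero and unbounded in both directions. For such a configuration, choose $T$ so that the $2m$ neighbors in every feature lie in $(-T,T)$ and no coordinate equals $\pm T$. Vague convergence to this configuration implies convergence of the finitely many points in $W_T$. The ordered labels of all the neighbors are therefore eventually constant. The continuous mapping theorem completes the proof. □

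We can now state the main theorem.

**Theorem 2.1.** *For all $p$, $s$ and $m$, and for almost every regular $z$,*

$$\lim_{n\to\infty}\Pi_l^{(m)}(z;n)=\Pi_l^{(m)}(z),\qquad l=1,\dots,s,$$

*where the limit is determined by (3) and (4). If almost every point is regular, then $R_n^{(m)}$ converges to*

$$R^{(m)}=1-\int\sum_l\eta_l\,\Pi_l^{(m)}\,d\mu.$$

**Proof.** Combine Lemmas 2.1 and 2.2, and apply dominated convergence to (1). □

For densities the limit has a closed form. Write $e_l$ for the $l$th unit vector of $\mathbb R^s$. For a probability vector $\eta$, put $q=1-\sum_l\eta_l^2$ and define a law on votes by

$$Q_\eta(e_l)=\eta_l^2\sum_{i=0}^{m-1}q^i,\qquad Q_\eta\Big(\frac{e_j+e_l}{2}\Big)=2\eta_j\eta_lq^{m-1}\quad(j<l).\tag{5}$$

Let $\chi_l(v)$ be the probability that step 4 selects $l$ when the vote totals are $v$.

**Corollary 2.1.** *If every pair of features has a joint density, then almost every $z$ is regular and*

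$$\Pi_l^{(m)}(z)=\sum_{v_1,\dots,v_p}\chi_l(v_1+\dots+v_p)\prod_{k=1}^pQ_{\eta^{\{k\}}(z_k)}(v_k).\tag{6}$$

**Proof.** A law with a joint density is absolutely continuous with respect to the product of its marginals, so its copula has a density. Hence $\mu_{jk}(B(x,r))=O(r^2)$ for almost every $x$, and $\mu_{jk}(E_{jk})=0$. It follows that $\nu_A=0$ whenever $|A|\ge2$, so the features see independent processes. In each process, a stage ends in disagreement with probability $q$, independently of earlier stages. This gives (5). □

**Remark 2.1.** For $p=1$ no density is required, and (6) becomes

$$\Pi_l^{(m)}=q^{m-1}\eta_l+(1-q^{m-1})\frac{\eta_l^2}{\sum_j\eta_j^2}.\tag{7}$$

This agrees with Theorem 2.3 of Bagui and Pal (1995) when $s=2$ or $m=1$. Their formula uses $2\eta_l(1-\eta_l)$ as the probability of passing to the next stage, which omits disagreements between two other classes. For three equally probable classes and $m=2$, it assigns probability $7/27$ to each class.

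Their conclusion that the univariate TPMC is nonincreasing in $m$ remains true. By (7), the conditional probability of a correct decision is $q^{m-1}S_2+(1-q^{m-1})S_3/S_2$, where $S_i=\sum_l\eta_l^i$. The Cauchy–Schwarz inequality gives $S_3\ge S_2^2$.

## 3. Bounds for the limiting TPMC

For $p\ge2$, neither monotonicity in $m$ nor a bound by a multiple of $R^*$ survives. Take two equally probable classes and two independent features, the first of which determines the class. The second casts a full wrong vote with limiting probability $(1-2^{-m})/2$, which causes a tie. Hence

$$R^*=0,\qquad R^{(m)}=(1-2^{-m})/4.$$

An increase with $m$ also appears in the IRIS results of Bagui and Pal (1995, Table 8).

We therefore compare the rule with $\bar R=p^{-1}\sum_kR_k^*$, where $R_k^*$ is the Bayes error rate based on feature $k$ alone. An error requires at least half the votes to be wrong. Markov's inequality, Remark 2.1 and the Cover–Hart bound thus give $\limsup_nR_n^{(m)}\le4\bar R$ for every law. Corollary 2.1 allows us to replace 4 by an asymptotically sharp constant.

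From now on $s=2$. Code the labels as $\pm1$ and the votes as $v_k\in\{-1,0,1\}$, with $0$ for a split vote. Put $t_k=\mathrm E(Y\mid X_k)$, so that $R_k^*=\mathrm E(1-|t_k|)/2$. By (5), the limiting mean of $v_k$ is $h_m(t_k)$, where

$$h_m(t)=t\sum_{i=0}^{m-1}\Big(\frac{1-t^2}{2}\Big)^i.$$

On $[0,1]$ we have $t\le h_m(t)\le1$. Define

$$\gamma_m=1+\max_{0\le t\le1}\frac{1+t}{1-t+2t\,h_m(t)}.\tag{8}$$

**Theorem 3.1.** *Let $C_{p,m}$ be the least constant such that $R^{(m)}\le C_{p,m}\bar R$ for all two-class problems with a joint density on $\mathbb R^p$. Then*

$$C_{p,m}\le\frac{\gamma_m}{1-(\gamma_m-1)p^{-1/3}}+4p^{-1/3}\quad(p\ge4),\qquad\lim_{p\to\infty}C_{p,m}=\gamma_m.$$

*The sequence $\gamma_m$ is strictly decreasing, and $\gamma_1=(12+4\sqrt2)/7$.*

**Proof.** The fraction in (8) equals 1 at both endpoints and exceeds 1 for small $t>0$. Its maximum is therefore interior, where $h_m$ increases strictly with $m$. For $m=1$, differentiation locates the maximum at $t=\sqrt2-1$. This proves the last assertion.

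*Upper bound.* Write $h=h_m$, $c=\gamma_m-1$ and $\delta=p^{-1/3}$, so that $c\delta<1$. Put $u_k=Yh(t_k)$ and $\bar u=p^{-1}\sum_ku_k$. By Corollary 2.1, given the test pair $(X,Y)$, the limiting variables $Yv_k$ are independent. Their means are $u_k$, and their variances are at most $1-u_k^2\le2(1-|t_k|)$.

An error requires $\sum_kYv_k\le0$. When $\bar u\ge\delta$, apply Chebyshev's inequality. When $\bar u<\delta$, use $1\le(1-c\bar u)_+/(1-c\delta)$ and convexity. Together these give

$$R^{(m)}\le\frac{4\bar R}{p\delta^2}+\frac1{1-c\delta}\cdot\frac1p\sum_k\mathrm E(1-cu_k)_+.\tag{9}$$

Given $|t_k|=t$, the variable $u_k$ equals $\pm h(t)$ with probabilities $(1\pm t)/2$. The conditional mean of $(1-cu_k)_+$ is therefore

$$\max\Big\{1-ct\,h(t),\ \frac{1-t}{2}\big(1+c\,h(t)\big)\Big\}\le(1+c)\frac{1-t}{2}.$$

The first entry is bounded using (8), and the second using $h\le1$. Hence $\mathrm E(1-cu_k)_+\le\gamma_mR_k^*$, and (9) gives the stated bound.

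*Lower bound.* Let $t$ attain the maximum in (8), and fix $0<w<1/(1+th(t))$. Let $Y$ be a fair sign and $H$ an independent event of probability $\beta<1/2$. Each feature carries a signal that is either weak or strong and has a sign.

- Off $H$, every signal is strong with sign $Y$.
- On $H$, the signals are independent given $Y$. With probability $w$ a signal is weak, and it then has sign $Y$ with probability $(1+t)/2$. Otherwise it is strong with sign $-Y$.

Represent the four signals by disjoint intervals, and draw each feature independently and uniformly from the interval of its signal. The resulting law has a joint density.

A weak signal gives $|t_k|=t$. A strong signal gives $|t_k|=t'$, where $t'\to1$ as $\beta\to0$. In both cases $t_k$ has the sign of the signal, so

$$\bar R=\beta\,[\,w(1-t)/2+1-w\,].$$

On $H$, the limiting variables $Yv_k$ are independent and identically distributed with mean $wth(t)-(1-w)h(t')$. Fix $\beta$ so small that this mean is negative. The law of large numbers gives $\liminf_pR^{(m)}\ge\beta$. Letting $w\uparrow1/(1+th(t))$, we obtain

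$$\liminf_{p\to\infty}C_{p,m}\ge\frac{2+2th(t)}{1-t+2th(t)}=\gamma_m.\qquad\square$$

Numerically, $\gamma_1\approx2.522$, $\gamma_2\approx2.352$, $\gamma_3\approx2.303$ and $\lim_m\gamma_m\approx2.269$.

**Remark 3.1.** Shared neighbors can defeat this bound. Take $m=1$ and put $\epsilon=(1-t)/2$ for any $t\in(0,1)$. Let $p-1$ features be copies of one feature that is weak on $H$ and strong with sign $Y$ off $H$. Let the last feature be strong, with sign $-Y$ exactly on $H$.

As $\beta\to0$, the last feature votes wrongly on $H$ with probability tending to one. The rule then errs unless the copies cast a full correct vote, which has probability $\epsilon^3+(1-\epsilon)^3$. Thus $R^{(1)}\ge\beta(3\epsilon(1-\epsilon)-o(1))$, while $\bar R=\beta((p-1)\epsilon+1)/p$. For small $\epsilon$ and large $p$, this lower bound on the ratio is close to $3>\gamma_1$.

## 4. Necessity of the regularity condition

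For $x,y\in\mathbb R^2$, let $[x,y]$ be the closed axis-parallel rectangle with opposite corners $x$ and $y$. Call a measure $\nu$ on $\mathbb R^2$ *subuniform* if both its marginals are at most Lebesgue measure. For such $\nu$ put

$$d_\nu(x,y)=\|x-y\|_1-\nu([x,y]).$$

For a copula $\mu$ and points of the unit square, $d_\mu(x,y)$ is the probability that an observation falls between $x$ and $y$ in at least one feature.

We shall see that convergence of the rule forces $\mu$ to have a linear density with respect to $d_\mu$-balls. Rectifiability theorems for Euclidean densities go back to Besicovitch (1938) and Preiss (1987). Bate (2025) showed that they fail for general metrics, and classified the spaces in which the measure of a ball is proportional to its radius. Lemma 4.2 adapts the closest-pair method of Besicovitch and Bate. We prove it directly, using the following property of $d_\nu$.

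**Lemma 4.1.** *For subuniform $\nu$, the function $d_\nu$ is a metric with $\|x-y\|_\infty\le d_\nu(x,y)\le\|x-y\|_1$. If $d_\nu(x,w)=d_\nu(x,y)+d_\nu(y,w)$, then $y\in[x,w]$.*

**Proof.** The bounds follow from $\nu([x,y])\le\min_k|x_k-y_k|$. Add the missing marginal masses on $\mathbb R\times\{\infty\}$ and $\{\infty\}\times\mathbb R$. This gives a measure $M$ under which every coordinate strip has mass equal to its width.

Let $S(x,y)$ be the union of the two closed strips between $x$ and $y$, so that $d_\nu(x,y)=M(S(x,y))$. Since $S(x,w)\subseteq S(x,y)\cup S(y,w)$,

$$d_\nu(x,y)+d_\nu(y,w)-d_\nu(x,w)\ge M\big(S(x,y)\cap S(y,w)\big).$$

If $y\notin[x,w]$, the intersection contains a strip of positive width. □

**Lemma 4.2.** *Let $\nu\ne0$ be subuniform with support $K$. Suppose that, for some $\theta>0$,*

$$\nu\{y:d_\nu(x,y)\le r\}=\theta r\quad\text{for all }x\in K,\ r>0.\tag{10}$$

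*Then no vertical line contains two points of $K$.*

**Proof.** Write $d=d_\nu$, and let $U(x,r)$ and $\bar U(x,r)$ be the open and closed $d$-balls in $K$. Both have measure $\theta r$. Axis-parallel lines are null, and every null relatively open subset of $K$ is empty.

*Step 1: $K$ has no nonempty compact relatively open subset.* Suppose $F$ is one. Since $\nu(K)=\infty$, the closed set $F'=K\setminus F$ is nonempty. The distance $\delta>0$ between $F$ and $F'$ is attained.

Let $(u,u')\in F\times F'$ be any closest pair, and let $0<r\le\delta$. The disjoint sets $U(u,r)\subseteq F$ and $U(u',\delta)\subseteq F'$ lie in $U(u',\delta+r)$ and exhaust its measure. Hence the open set $(F\cap U(u',\delta+r))\setminus\bar U(u,r)$ is empty. Varying $r$ and using the triangle inequality, we get

$$d(u',v)=d(u',u)+d(u,v)\quad\text{for all }v\in U(u,\delta).\tag{11}$$

Likewise $U(u,\delta)$ and $U(u',\delta)$ exhaust the measure of $U(u,2\delta)$, so $\nu(F\cap U(u,2\delta))=\theta\delta$.

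Fix a closest pair $(x,x')$ and put $O=U(x,\delta/2)$. For $u\in O$ and $0<\varepsilon<\delta/2$, the ball $U(u,\delta+\varepsilon)$ lies in $U(x,2\delta)$ and has measure above $\theta\delta$. It therefore meets $F'$. So every $u\in O$ belongs to a closest pair $(u,u')$.

By (11) and Lemma 4.1, $u\in[u',v]$ for all $v\in O$. In a coordinate where $u$ and $u'$ differ, $u$ is thus maximal or minimal in $O$. It follows that $O$ lies in four axis-parallel lines, contradicting $\nu(O)>0$.

*Step 2: parametrization of arcs.* A continuum $\Gamma\subseteq K$ of diameter $\Delta$ contains at least $\Delta/(2r)$ points at distances $0,2r,4r,\dots$ from a suitable point of $\Gamma$. The open $r$-balls about them are disjoint. Letting $r\to0$ gives $\nu(\Gamma)\ge\theta\Delta/2$.

By a *path* we mean a continuous injection $g$ of a closed interval $I$ into $K$ such that $\nu(g[\tau,\tau'])=\theta(\tau'-\tau)/2$ whenever $\tau<\tau'$. Every arc can be parametrized as a path, and every path is 1-Lipschitz.

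If $[\tau-r,\tau+r]\subseteq I$, its image is a compact subset of $\bar U(g(\tau),r)$ of full measure. Consequently

$$U(g(\tau),r)\subseteq g[\tau-r,\tau+r].\tag{12}$$

By injectivity, $d(g(\tau),g(\tau'))=|\tau-\tau'|$ whenever $|\tau-\tau'|\le\operatorname{dist}(\tau,\partial I)$. In particular, paths on $\mathbb R$ or on a half-line are isometric. We call the latter *rays*. Conversely, an isometric embedding of a closed half-line is a ray, because the path parametrization of each subarc is locally isometric in its interior.

*Step 3: a ray starts at every $x\in K$.* The component of $x$ in the compact set $\bar U(x,R)$ reaches distance $R$. Otherwise some subset that is open and closed in this ball would contain $x$ and miss the sphere, contrary to Step 1.

By (10), the component is covered by $O(1/r)$ balls of radius $r$, so it has finite length. A continuum of finite length is arcwise connected (Falconer, 1985, Lemma 3.12). Hence there is a path from $x$ defined on $[0,b]$ with $b\ge R$. It is isometric on $[0,b/2]$. Let $R\to\infty$ and apply the Arzelà–Ascoli theorem.

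*Step 4: there is a path defined on $\mathbb R$.* If not, Zorn's lemma gives a maximal ray $\Gamma$, with endpoint $x$. The set $\Gamma$ is closed, and $\Gamma\setminus\{x\}$ is open in $K$ by (12). Since $\Gamma$ carries only half the measure of each $U(x,r)$, there are points $x^i\in K\setminus\Gamma$ tending to $x$.

A ray from $x^i$ could first meet $\Gamma$ only at $x$, and this would extend $\Gamma$. So these rays miss $\Gamma$. A subsequence converges to a ray from $x$ that misses $\Gamma\setminus\{x\}$. Joining it to $\Gamma$ gives a path on $\mathbb R$, a contradiction.

By (12), a path on $\mathbb R$ covers $K$. If two of its points lay on a vertical line, Lemma 4.1 would place the arc between them on that line. This is impossible, because the arc has positive measure. □

**Lemma 4.3.** *Let $\mu$ be a bivariate copula. The set of $z$ at which*

$$\theta(z)=\lim_{r\downarrow0}\mu\{x:d_\mu(z,x)\le r\}/r$$

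*exists and is positive lies in $T_{12}$, up to a $\mu$-null set.*

**Proof.** By the theorems of Egorov and Lusin, it suffices to treat a compact subset $C$ on which the convergence is uniform and $\theta$ is continuous. Almost every $z\in C$ satisfies $\mu(B(z,r)\setminus C)=o(r)$. We claim that for each such $z$ there is an integer $L$ with

$$|x_2-z_2|\le L|x_1-z_1|\quad\text{for all }x\in C\cap B(z,1/L).\tag{13}$$

Otherwise there are $x^i\in C$ tending to $z$ with $r_i=|x_2^i-z_2|>i|x_1^i-z_1|$. Along a subsequence, the measures $\nu_i=\mu(z+r_i\,\cdot)/r_i$ converge vaguely to a subuniform $\nu$, and $(x^i-z)/r_i$ converges to $y^*=(0,\pm1)$. Rectangles have $\nu$-null boundaries and the metrics are uniformly Lipschitz, so $d_{\nu_i}\to d_\nu$ locally uniformly. Also,

$$d_{\nu_i}(x,y)=d_\mu(z+r_ix,\,z+r_iy)/r_i.$$

Suppose $y^i\to y$ and $z+r_iy^i\in C$. By uniformity on $C$, the $d_{\nu_i}$-ball of radius $r$ about $y^i$ has $\nu_i$-measure tending to $\theta(z)r$. Comparing with slightly smaller and larger balls gives

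$$\nu\{x:d_\nu(y,x)\le r\}=\theta(z)r\quad\text{for all }r>0.$$

This applies to $y=0$ and $y=y^*$, so both lie in the support of $\nu$. It also applies to every point of that support, because the $\nu_i$-mass outside $(C-z)/r_i$ tends to zero on bounded sets. This contradicts Lemma 4.2 and proves (13).

The points satisfying (13) for a given $L$ split into finitely many sets of diameter less than $1/L$. Each such set lies on a Lipschitz graph. The maximality of $T_{12}$ completes the proof. □

**Theorem 4.1.** *Let $p=s=2$ and $m=1$. The sequence $\Pi_+^{(1)}(z;n)$ has no limit at almost every irregular $z$ for which*

$$\mathrm E(Y\mid X_1=z_1)=\mathrm E(Y\mid X_2=z_2)=\mathrm E(Y\mid X=z)\notin\{-1,0,1\}.$$

**Proof.** Fix such a $z$ satisfying (2), and let $t$ be the common value. Consider a second problem with the same $\mu$, with mixture sampling, and with labels of mean $t$ independent of the features. Every subsequence has a further subsequence along which all the $\nu_A^n$ converge. Along it, Lemma 2.2 gives the same limit in both problems. It therefore suffices to treat the second problem.

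With probability tending to one, all four neighbors exist. Let $\epsilon_a,\epsilon_b$ be the labels of the neighbors in feature 1, and $\epsilon_c,\epsilon_d$ those in feature 2. Let $J$ be the number of observations common to the two pairs. Then $v_1=(\epsilon_a+\epsilon_b)/2$ and $v_2^2=(1+\epsilon_c\epsilon_d)/2$. Using symmetry between the features,

$$\mathrm E(v_1v_2^2\mid J)=\mathrm E(v_1^2v_2\mid J)=\tfrac14\big[2t+Jt+(2-J)t^3\big].$$

Since $\operatorname{sgn}(v_1+v_2)=v_1+v_2-\frac12(v_1v_2^2+v_1^2v_2)$, we obtain

$$\Pi_+^{(1)}(z;n)=\frac12+\frac{3t-t^3}{4}-\frac{t(1-t^2)}{8}\,\mathrm EJ+o(1).\tag{14}$$

An observation is a common neighbor exactly when no other observation falls between it and $z$ in either feature. Hence

$$\mathrm EJ=n\int\big(1-d_\mu(z,x)\big)^{n-1}d\mu(x)=n\,\widehat G(n-1).$$

Here $G$ is the distribution function of $-\log(1-d_\mu(z,X))$, and $\widehat G$ is its Laplace–Stieltjes transform.

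Suppose that (14) converges. Then $\mathrm EJ$ tends to some $\theta\in[0,2]$, and monotonicity gives $\lambda\widehat G(\lambda)\to\theta$ as $\lambda\to\infty$. We have $\theta>0$, because $G(1/\lambda)\le e\,\widehat G(\lambda)$ and $z\in E_{12}$. Karamata's Tauberian theorem (Feller, 1971, Section XIII.5) now gives $G(r)\sim\theta r$ as $r\downarrow0$. Thus $z$ belongs to the set in Lemma 4.3, which contains almost no irregular points. □

**Corollary 4.1.** *For a copula $\mu$, the following are equivalent.*

(i) *Almost every point is regular.*

(ii) *The classification probabilities converge almost everywhere for every number of classes, every conditional law of the label, every $m$ and every nonempty subset of the features.*

**Proof.** Theorem 2.1 shows that (i) implies (ii). For the converse, apply Theorem 4.1 to each pair of features, with labels of mean $1/2$ independent of $X$. □

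**Remark 4.1.** Let $X_1$ be uniform, and obtain $X_2=g(X_1)$ by replacing its base-4 digits $0,1,2,3$ with $1,3,0,2$. Observations sharing $i$ digits of $X_1$ also share $i$ digits of $X_2$, so $\mu(E_{12})=1$.

Suppose $g$ agreed with a Lipschitz function on a set of positive measure. Rescale the 4-adic intervals around a density point of that set at which the function is differentiable. Every rescaling of $g$ is $g$ itself, so $g$ would be affine almost everywhere, which is false.

Hence almost every point is irregular. Each feature almost surely determines the other, so the three posteriors in Theorem 4.1 agree for any two-class labeling. The 1-MRNN probabilities therefore diverge almost everywhere that the posterior differs from $0$, $1/2$ and $1$.

The TPMC itself can also diverge, for any number of stages.

**Theorem 4.2.** *Let $p\ge2$ and use mixture sampling. Let the labels be $\pm1$, independent of the features, with mean $t\in(0,1)$. For a dense $G_\delta$ set of copulas in the weak topology, $R_n^{(m)}$ diverges for every $m$.*

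**Proof.** Here $R_n^{(m)}=\frac12-\frac t2\,\mathrm E\operatorname{sgn}\sum_kv_k$, up to a vanishing boundary term. Put $q=(1-t^2)/2$ and $b=t/(1-q)$.

Copulas with a density are dense. For them, Corollary 2.1 shows that the expected sign has a limit that does not depend on the copula. Each vote is zero with probability $q^m$, and the nonzero votes are independent signs of mean $b$. The sign of a nonempty sum of such signs has mean at least $b$. The limit is therefore at least $(1-q^{pm})b$.

A second dense family consists of shuffles, as in Mikusiński et al. (1992). Given a copula and a fine grid, let $c_Q$ be the mass of cell $Q$. In each coordinate, divide each grid interval into subintervals of lengths $c_Q$, one for each cell with that side. Spread mass $c_Q$ uniformly on the diagonal of the resulting cube inside $Q$. For this copula, all features have the same neighbors with probability tending to one. The expected sign thus tends to the strictly smaller value $(1-q^m)b$.

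So $R_n^{(m)}$ has distinct limits $\alpha_m$ and $\alpha_m'$ on two dense families. For fixed $n$ it is continuous in $\mu$, because it depends only on ranks and ties have probability zero. For $\alpha\in\{\alpha_m,\alpha_m'\}$, the sets

$$\{\mu:\ |R_n^{(m)}-\alpha|<1/N\text{ for some }n\ge N\}$$

are therefore open and dense. The copulas form a compact metrizable space, so Baire's theorem applies to the intersection over $m$, $N$ and $\alpha$. □

## 5. Conclusions

For features with continuous distribution functions, the limit theorem for the $m$-stage rank rule extends to any number of features at almost every regular point. The regularity condition is exact in the sense of Corollary 4.1. With a joint density, the votes become independent and the limit is the finite sum (6).

Additional stages can increase the error of the multivariate rule. For two classes with a joint density, however, they decrease the sharp constant $\gamma_m$ that governs the worst case as $p\to\infty$. We have not determined the best constant for fixed $p\ge2$ or for more than two classes.
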